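# On the Exact Error of Moment Matching for Sums of Wishart Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted sum of complex Wishart matrices with a common covariance is often replaced by one Wishart matrix with the same mean and variance. We determine the direction and the size of the resulting error in the marginal eigenvalue distribution. Let $m$ be the dimension, and suppose that the matched number $\nu$ of degrees of freedom is an integer or exceeds $m+1$. Then the replacement underestimates the mean of every linear eigenvalue statistic with bounded nonnegative third derivative, and the third-order Zolotarev distance has a closed form. For the remaining values of $\nu$, the same holds for a Wishart matrix with one additional, weaker column.

These results come from a comparison theorem for $\mathbf B+\mathbf H^\dagger\operatorname{diag}(\mathbf w)\mathbf H$, where, given $\mathbf B$, the law of $\mathbf H$ is left unitarily invariant. Under a moment assumption, changing $k$ weights while preserving their first $k-1$ power sums moves the marginal eigenvalue distribution monotonically in the convex order of degree $k$. This holds for every $k\ge2$ and in every finite dimension.

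As an application, consider an i.i.d. Rayleigh multiple access channel with $m$ receive antennas and at least $m$ antennas per user. Its ergodic sum capacity is enclosed within $\varepsilon$ by the capacities of two sums of $O(\log(m/\varepsilon))$ Wishart matrices, for any number of users and at all signal-to-noise ratios simultaneously.

**Index Terms.** Sum of Wishart matrices, eigenvalue distribution, Satterthwaite approximation, higher-order convex order, ergodic sum capacity.

## I. Introduction

### A. Random matrices and MIMO multiuser channels

Since the work of Telatar [1], the ergodic capacity of a multiple-input multiple-output (MIMO) Rayleigh channel has been computed from the marginal eigenvalue distribution of a Wishart matrix. When several transmitters reach one receiver with unequal powers, a weighted sum of independent Wishart matrices takes its place. Such sums govern the multiple access channel (MAC) and both cuts of the relay channel [2].

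Kumar, Pivaro, Fraidenraich and Dias [3] treated these sums in two ways. They first identified the sum with a semicorrelated Wishart matrix and obtained determinantal formulas for its eigenvalue density and capacity; see also [4], and [5], [6] for two unequal covariances. The determinants grow with the total number of transmit antennas. They therefore also proposed replacing the sum by a single Wishart matrix with matched mean and variance. Their examples show close agreement, but leave open the direction of the error, its size, and how to reduce it.

### B. Moment matching and convex orders

The replacement goes back to Satterthwaite [7] for scalars and to Tan and Gupta [8] for matrices. Stein's method has recently given upper bounds on its error for smooth test functions, both for scalars [9] and for real Wishart matrices [10]. An upper bound does not tell whether the approximate capacity is an achievable rate.

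Questions of sign belong to the theory of the convex order of degree $k$, whose test functions have a nonnegative $k$th derivative [11], [12]. Brady [13] studied the corresponding extension of majorization and of Schur convexity. For scalar sums, these orders pass from one summand to the sum by conditioning. For eigenvalues of matrix sums, the case $k=2$ follows from convexity of trace functions and underlies the optimality of uniform power allocation in [1]. Matching a mean and a variance requires $k=3$, where this argument is unavailable.

Heinävaara determined the sign of higher derivatives of trace functions along a line [14], and compared free and classical convolution in degree four [15]. The closest work to ours is that of Soong [16], [17], who showed that free additive and multiplicative convolution preserve the higher convex orders. Those theorems describe the limit of infinite dimension. They give no inequality for a fixed number of antennas.

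### C. On the paper contribution

We prove a comparison theorem of every degree in finite dimension, for complex unitarily invariant models (Proposition 1). The idea is that perturbing a diagonal matrix along a cycle of length $k$ changes only the constant term of the characteristic polynomial of a $k\times k$ block. Every such cycle has the same effect, and averaging over all of them turns the derivative of an expected trace into a sum of squares. Soong's additive theorem for compactly supported measures follows as a limit.

We draw three consequences for sums with a common covariance.

1. Given $k-1$ power sums and an upper bound for the weights, there are two extremal sums of at most $k$ Wishart matrices each. They give the best possible bounds for all test functions with nonnegative $k$th derivative at once (Proposition 2).
2. The unrounded approximation of [3] is a lower bound of degree three whenever $\nu$ is an integer or exceeds $m+1$, and its Zolotarev distance from the sum is explicit (Proposition 3).
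3. For i.i.d. Rayleigh fading and full-rank summands, the capacity bounds converge geometrically in $k$, uniformly in the signal-to-noise ratio (SNR) and the number of users (Proposition 4).

Section II fixes notation and Section III states the results. Sections IV and V contain the application and numerical values, and Section VI concludes. The proofs are in the appendices.

## II. Preliminaries

We write $\mathcal{CW}_m(p,\mathbf R)$ for the complex Wishart law, which has Laplace transform $\mathbb E\,e^{-\operatorname{tr}\mathbf{TX}}=\det(\mathbf I+\mathbf{RT})^{-p}$. For an integer $p\ge1$, it is the law of $\sum_{j\le p}\mathbf h_j\mathbf h_j^\dagger$ with independent $\mathbf h_j\sim\mathcal{CN}(\mathbf 0,\mathbf R)$. It also exists for every real $p>m-1$.

The sum studied in [3] is
$$\overline{\mathbf W}=\sum_{i=1}^K\frac{a_i}{p_i}\mathbf W_i,\qquad \mathbf W_i\sim\mathcal{CW}_m(p_i,\mathbf I)\ \text{independent},\tag{1}$$
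with $a_i>0$ and integer $p_i\ge1$. Put $n=\sum_ip_i$, and let $\mathbf w\in\mathbb R^n$ list each weight $a_i/p_i$ exactly $p_i$ times. Define
$$s_j=s_j(\mathbf w)=\sum_{l=1}^nw_l^j,\qquad \nu=s_1^2/s_2 .$$
The parameter $p_s$ of [3] is the integer nearest to $\nu$.

More generally, let $\mathbf B$ be a random $m\times m$ Hermitian matrix and $\mathbf H$ a random complex $n\times m$ matrix. For $\mathbf w\in\mathbb R^n$ set
$$\mathbf W(\mathbf w)=\mathbf B+\mathbf H^\dagger\operatorname{diag}(\mathbf w)\mathbf H.\tag{2}$$
We call this model *isotropic* if $(\mathbf B,\mathbf{UH})$ has the law of $(\mathbf B,\mathbf H)$ for every unitary $\mathbf U$. We call it *Gaussian with covariance $\mathbf R$* if the columns $\mathbf h_j$ of $\mathbf H^\dagger$ are independent $\mathcal{CN}(\mathbf 0,\mathbf R)$ vectors, independent of $\mathbf B$. Gaussian models are isotropic, and (1) is the case $\mathbf B=\mathbf 0$, $\mathbf R=\mathbf I$.

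**Order of eigenvalue distributions.** Fix $k\ge2$. Let $\mathbf X,\mathbf Y$ be random $m\times m$ Hermitian matrices with finite $k$th moments and with $\mathbb E\operatorname{tr}\mathbf X^j=\mathbb E\operatorname{tr}\mathbf Y^j$ for $j<k$. Define the continuous function
$$\kappa(y)=\frac{\mathbb E\operatorname{tr}(\mathbf Y-y)_+^{k-1}-\mathbb E\operatorname{tr}(\mathbf X-y)_+^{k-1}}{(k-1)!}.$$
A *test function* is a function $f$ with a bounded continuous $k$th derivative on an interval containing the eigenvalues of both matrices. The function $\kappa$ vanishes outside that interval, and Taylor's formula gives
$$\mathbb E\operatorname{tr}f(\mathbf Y)-\mathbb E\operatorname{tr}f(\mathbf X)=\int f^{(k)}(y)\,\kappa(y)\,dy.\tag{3}$$
When all moments are finite, (3) also holds for polynomials. We write $\mathbf X\le_k\mathbf Y$ if the moments agree as above and $\kappa\ge0$.

The Zolotarev distance between the marginal eigenvalue distributions is
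$$d_k(\mathbf X,\mathbf Y)=\sup_{|f^{(k)}|\le1}\frac1m\,\bigl|\mathbb E\operatorname{tr}f(\mathbf Y)-\mathbb E\operatorname{tr}f(\mathbf X)\bigr|.$$
As in the scalar theory [18], the supremum is attained at $x^k/k!$ when $\mathbf X\le_k\mathbf Y$.

**Order of weights.** Choose $k$ entries of $\mathbf w$, and let $P$ be the monic polynomial with these roots. Let $\mathbf w(\tau)$ be obtained by replacing them with the roots of $P-\tau$. If those roots are real and distinct for $0<\tau<\tau_0$, we call the passage from $\mathbf w$ to $\mathbf w(\tau_0)$ a *step of order $k$*. By Newton's identities, a step preserves $s_1,\dots,s_{k-1}$ and increases $s_k$ by $k\tau_0$.

We write $\mathbf w\preceq_k\mathbf w'$ if finitely many steps and permutations lead from $\mathbf w$ to $\mathbf w'$. These steps appear in [13]. For $k=2$ the relation is ordinary majorization.

Finally, let $\mathcal Z_k$ be the set of the $(k-1)!$ cycles of length $k$ in the symmetric group $S_k$, and let $\#\sigma$ denote the number of cycles of $\sigma$. Put
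$$\Psi(\mathbf Q)=\frac1{(k-1)!}\sum_{\pi,\sigma\in\mathcal Z_k}\ \prod_{i=1}^kQ_{\pi(i),\sigma(i)}.\tag{4}$$
This is the quadratic form of $\mathbf Q^{\otimes k}$ at a fixed vector. Hence $\Psi$ is nonnegative and nondecreasing on positive semidefinite matrices.

## III. Proposed Solution

### A. Exact comparison of marginal eigenvalue distributions

The other results of the paper rest on the following statement.

**Proposition 1.** *Let (2) be isotropic, let $2\le k\le n$, and assume $\mathbb E(\|\mathbf B\|+\|\mathbf H\|^2)^k<\infty$. If $\mathbf w\preceq_k\mathbf w'$, then*
$$\mathbf W(\mathbf w)\le_k\mathbf W(\mathbf w').$$
*Moreover, put $c_k=\mathbb E\,\Psi(\mathbf{HH}^\dagger)$. There is a real random variable $\xi$, not depending on $f$, such that every test function satisfies*
$$\mathbb E\operatorname{tr}f(\mathbf W(\mathbf w'))-\mathbb E\operatorname{tr}f(\mathbf W(\mathbf w))=\frac{c_k}{k!}\bigl(s_k(\mathbf w')-s_k(\mathbf w)\bigr)\,\mathbb Ef^{(k)}(\xi).\tag{5}$$
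*In particular, the distance $d_k$ equals $c_k\,(s_k(\mathbf w')-s_k(\mathbf w))/(m\,k!)$.*

*For a Gaussian model, $c_3=(\operatorname{tr}\mathbf R)^3+\operatorname{tr}\mathbf R^3$. If also $\mathbf R=\mathbf I$, then for any fixed $\pi\in\mathcal Z_k$,*
$$c_k=\sum_{\sigma\in\mathcal Z_k}m^{\#(\sigma\pi^{-1})}\le m(m+1)\cdots(m+k-1).\tag{6}$$

*Proof:* See Appendix A.

The proposition comes from an identity. Suppose that all moments are finite, $f$ is a polynomial, and the moving weights $w_1,\dots,w_k$ are distinct. Let $\lambda_\alpha$ and $\mathbf e_\alpha$ be the eigenvalues and orthonormal eigenvectors of $\mathbf W(\mathbf w)$, and put $\mathbf g_\alpha=\mathbf{He}_\alpha$. Then
$$\frac{d}{d\tau}\mathbb E\operatorname{tr}f(\mathbf W(\mathbf w(\tau)))\Big|_{\tau=0}=\frac1{(k-1)!}\,\mathbb E\sum_{\alpha_1,\dots,\alpha_k=1}^m f'[\lambda_{\alpha_1},\dots,\lambda_{\alpha_k}]\ \Bigl|\sum_{\pi\in\mathcal Z_k}\prod_{i=1}^k g_{\alpha_i}(\pi(i))\Bigr|^2.\tag{7}$$
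The square brackets denote a divided difference, which here is an average of $f^{(k)}/(k-1)!$.

*Remark (infinite dimension).* Take $m=n$, a Haar unitary $\mathbf H$, and uniformly bounded deterministic matrices $\mathbf B$ with limiting spectral law $\eta$. For a polynomial $f$, the quantity $n^{-1}\mathbb E\operatorname{tr}f(\mathbf W(\mathbf w))$ is a polynomial in the moments $s_j/n$. By the Weingarten expansion [19], its coefficients converge to those of $\Phi(\mu)=\int f\,d(\mu\boxplus\eta)$, viewed as a polynomial in the moments of $\mu$.

Suppose $f^{(k)}\ge0$. Fix $k$ distinct weights and let the empirical law of $\mathbf w$ converge in moments to a compactly supported $\mu$. Then (7) shows that $g_\mu(x)=\sum_j\partial_j\Phi(\mu)\,x^j$ satisfies $g_\mu'[w_1,\dots,w_k]\ge0$, so $g_\mu^{(k)}\ge0$. Along the segment $\mu_t$ from $\mu_0$ to $\mu_1$ we have $\frac{d}{dt}\Phi(\mu_t)=\int g_{\mu_t}\,d(\mu_1-\mu_0)$. Thus free convolution preserves the order of degree $k$, which is the compactly supported case of [16].

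### B. Optimal equivalents with few Wishart matrices

To use Proposition 1 we need to recognize the relation $\preceq_k$. For $\mathbf w,\mathbf w'\in\mathbb R^n$ put
$$r(y)=|\{j:w'_j>y\}|-|\{j:w_j>y\}|.\tag{8}$$
The next proposition realizes the crossing criterion of [11] by steps, and adapts the extremal vectors of [13] to an interval.

**Proposition 2.** *Let $k\ge2$.*

*(a) Suppose that $\mathbf w$ and $\mathbf w'$ share $s_1,\dots,s_{k-1}$, that $s_k(\mathbf w)\le s_k(\mathbf w')$, and that $r$ changes sign at most $k-1$ times. Then $\mathbf w\preceq_k\mathbf w'$.*

*(b) Let $\mathbf w$ be nonnegative and fix $v>0$. Let $\mathcal V$ consist of the vectors obtained from $\mathbf w$ by keeping its entries above $v$ and replacing the others by numbers in $[0,v]$, without changing $s_1,\dots,s_{k-1}$. Up to permutation, $s_k$ has a unique minimizer $\mathbf w^-$ and a unique maximizer $\mathbf w^+$ on $\mathcal V$. Each takes at most $k-1$ distinct values in $(0,v)$, and*
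$$\mathbf w^-\preceq_k\mathbf x\preceq_k\mathbf w^+\qquad\text{for all }\mathbf x\in\mathcal V,$$
*through steps that move entries only within $[0,v]$.*

*Proof:* See Appendix B.

For the sum (1) and $v=\max_jw_j$, equal weights can be merged. Each of $\mathbf W(\mathbf w^\pm)$ is then a sum of at most $k$ Wishart matrices with integer degrees of freedom. Since $\mathbf w^\pm\in\mathcal V$, the resulting bounds cannot be improved using only $n$, $v$ and $s_1,\dots,s_{k-1}$.

### C. The approximation by one Wishart matrix

Let $\mathbf w\ne\mathbf 0$ be nonnegative, and put
$$N=\lfloor\nu\rfloor,\qquad u_1=\frac{s_1}{N+1}\left(1+\sqrt{\frac{N+1-\nu}{N\nu}}\right),\qquad u_2=s_1-Nu_1.$$
Then $0\le u_2<u_1$ and $Nu_1^2+u_2^2=s_2$. Define
$$\mathbf S_*=u_1\sum_{j=1}^N\mathbf h_j\mathbf h_j^\dagger+u_2\,\mathbf h_{N+1}\mathbf h_{N+1}^\dagger,\qquad \mathbf S\sim\frac{s_1}{\nu}\,\mathcal{CW}_m(\nu,\mathbf R),$$
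both independent of $\mathbf B$. The matrix $\mathbf S$ is the approximation of [3] before rounding. When $\nu$ is an integer, $u_2=0$ and the two matrices have the same law.

**Proposition 3.** *Let (2) be Gaussian with covariance $\mathbf R$, and let $\mathbb E\|\mathbf B\|^3<\infty$.*

*(a) For every $\nu$, we have $\mathbf B+\mathbf S_*\le_3\mathbf W(\mathbf w)$. The weights of $\mathbf S_*$ form the vector $\mathbf w^-$ of Proposition 2 for $k=3$ and $v=\max_jw_j$.*

*(b) If $\nu$ is an integer or $\nu>m+1$, then $\mathbf B+\mathbf S\le_3\mathbf B+\mathbf S_*$. With $\Delta=s_3-s_2^2/s_1$, there is a random variable $\xi$ such that every test function satisfies*
$$\mathbb E\operatorname{tr}f(\mathbf W(\mathbf w))-\mathbb E\operatorname{tr}f(\mathbf B+\mathbf S)=\frac{(\operatorname{tr}\mathbf R)^3+\operatorname{tr}\mathbf R^3}{6}\,\Delta\ \mathbb Ef'''(\xi).\tag{9}$$

*Proof:* See Appendix C.

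For the sum (1), under the condition in (b), the error of the approximation is therefore exactly
$$d_3(\overline{\mathbf W},\mathbf S)=\frac{m^2+1}{6}\,\Delta,\qquad \Delta=\frac1{\sum_ia_i}\sum_{i<j}a_ia_j\left(\frac{a_i}{p_i}-\frac{a_j}{p_j}\right)^2.\tag{10}$$

Because $\mathbf B$ is arbitrary, Proposition 3 can be applied in turn to independent groups of summands with different covariances. Each group is replaced by its own equivalent, and the distances $d_3$ add.

## IV. Application

Consider a MAC with $m$ receive antennas and i.i.d. Rayleigh fading known at the receiver. User $i$ has $p_i$ antennas and received SNR $\gamma a_i$. The ergodic sum capacity in nats is $\mathcal C(\overline{\mathbf W})$, where
$$\mathcal C(\mathbf X)=\mathbb E\ln\det(\mathbf I+\gamma\mathbf X).$$
We also consider Gallager's function for Gaussian inputs [1],
$$E_0(\mathbf X)=-\ln\mathbb E\det\Bigl(\mathbf I+\frac{\gamma}{1+\rho}\mathbf X\Bigr)^{-\rho},\qquad 0\le\rho\le1.$$

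If $\nu$ is an integer or exceeds $m+1$, then (9) gives
$$\mathcal C(\overline{\mathbf W})-\mathcal C(\mathbf S)=\frac{(m^3+m)\Delta}{3}\ \mathbb E\,\frac1{(\gamma^{-1}+\xi)^3},\tag{11}$$
where $\xi\ge0$ does not depend on $\gamma$. So $\mathcal C(\mathbf S)$ is an achievable sum rate, and its error is nondecreasing in the SNR.

For arbitrary $\nu$, the weights of $\mathbf S_*$ are majorized by $N$ equal weights $s_1/N$, padded with zeros. Proposition 1 with $k=2$ therefore gives
$$\mathcal C(\overline{\mathbf W})\ge\mathcal C(\mathbf S_*)\ge\mathcal C(\mathbf S_N),\qquad \mathbf S_N\sim\frac{s_1}{N}\,\mathcal{CW}_m(N,\mathbf I).\tag{12}$$
Thus the rule of [3] always yields a lower bound if $\nu$ is rounded down.

Other test functions control inverse moments. For $\nu\ge m+1$, take $f(x)=-(x+\epsilon)^{-1}$ in (9) and let $\epsilon\downarrow0$. This gives $\mathbb E\operatorname{tr}\overline{\mathbf W}^{-1}\le m\nu/(s_1(\nu-m))$.

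Matching more power sums gives two-sided bounds whose accuracy is uniform in the SNR.

**Proposition 4.** *Consider the sum (1), and fix $k\ge2$ and $v>0$. Put $\mathbf W^\pm=\mathbf W(\mathbf w^\pm)$ and $L=\sum_j\min(w_j/v,1)$. The following hold for every $\gamma>0$.*

*(a) For odd $k$, $\mathcal C(\mathbf W^-)\le\mathcal C(\overline{\mathbf W})\le\mathcal C(\mathbf W^+)$. For even $k$, both inequalities are reversed. The same is true of $E_0$.*

*(b) If $L>m+2k$, then, with $c_k$ as in (6),*
$$|\mathcal C(\mathbf W^\pm)-\mathcal C(\overline{\mathbf W})|\le\frac{c_k\,|s_k(\mathbf w^\pm)-s_k(\mathbf w)|}{k\,[v(L-m-2k)]^k}.\tag{13}$$

*(c) Suppose that every $p_i\ge m$. There are two weighted sums, not depending on $\gamma$, each of fewer than $k+2+4k/m$ independent and possibly singular Wishart matrices, whose capacities enclose $\mathcal C(\overline{\mathbf W})$ and differ by at most*
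$$32\,(1+m/k)\,4^{-k}\ \text{nats}.\tag{14}$$

*Proof:* See Appendix D.

For example, take $k=3$ and $v=\max_jw_j$, and assume $s_1>(m+6)v$. Since $s_3(\mathbf w^-)\ge s_2^2/s_1$, we obtain at all SNRs
$$0\le\mathcal C(\overline{\mathbf W})-\mathcal C(\mathbf S_*)\le\frac{(m^3+m)\Delta}{3\,(s_1-(m+6)v)^3}.$$

Each cut of the i.i.d. Rayleigh relay channel [2] is the capacity of a sum of the form (1), so these bounds apply to each cut. By (12), the rounded-down equivalent lies below the cut-set bound. To obtain an upper bound on relay capacity, one should use the upper member of the pair in Proposition 4(a).

## V. Numerical Results

Table I evaluates (5) and (10) for the scenarios of [3, Table I], with the weights normalized to $s_1=1$. The entries are rounded values of the closed forms; no simulation is involved.

**Table I. Exact distances between marginal eigenvalue distributions**

| Case in [3] | $m$ | $K$ | $\nu$ | $p_s$ | $d_3(\overline{\mathbf W},\mathbf S_*)$ | $d_3(\overline{\mathbf W},\mathbf S)$ |
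|---|---|---|---|---|---|---|
| I | 4 | 5 | 13.10 | 13 | $2.2\times10^{-3}$ | $2.3\times10^{-3}$ |
| II | 8 | 10 | 50.70 | 51 | $5.7\times10^{-4}$ | $5.8\times10^{-4}$ |
| III, broadcast cut | 2 | 2 | 2.63 | 3 | $5.3\times10^{-3}$ | not covered |
| III, MAC cut | 2 | 2 | 3.96 | 4 | $6.6\times10^{-5}$ | $5.5\times10^{-4}$ |

In Case I, $\nu$ is rounded down, and the approximate capacity reported in [3] is 44.15 bits against the exact 44.20. This is the direction required by (12). In Case III, $\nu$ is rounded up, and the reported approximation of 11.01 bits exceeds the exact 10.94. By (12), rounding down cannot produce such an excess.

To illustrate (14), take $m=k=8$. For any number of eight-antenna users, two sums of at most 13 Wishart matrices determine the sum capacity within $10^{-3}$ nats at every SNR.

## VI. Conclusions

We have shown that, in every finite dimension, a step of order $k$ in the weights of an isotropic complex model increases the marginal eigenvalue distribution in the convex order of degree $k$. For sums of Wishart matrices, this turns moment matching into a sequence of optimal one-sided bounds with explicit errors.

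Two questions remain. Proposition 3(b) does not cover noninteger $\nu$ between $m-1$ and $m+1$; there we have proved the comparison only for $\mathbf S_*$. Also, for $k\ge4$ the inequality $\sum_jf(w_j)\le\sum_jf(w_j')$ may hold for all $f$ with $f^{(k)}\ge0$ without the vectors being joined by steps, as [13, Example 6.1] indicates. We do not know whether Proposition 1 extends to such pairs.

## Appendix A: Proof of identity (7) and Proposition 1

**Lemma 1.** *Suppose that $\|\mathbf X\|$ and $\|\mathbf Y\|$ have a finite exponential moment, and that $\mathbb E\operatorname{tr}f(\mathbf X)\le\mathbb E\operatorname{tr}f(\mathbf Y)$ for all polynomials with $f^{(k)}\ge0$ on $\mathbb R$. Then $\mathbf X\le_k\mathbf Y$.*

*Proof:* The choices $f=\pm x^j$, $j<k$, show that the lower moments agree. Consequently $\kappa$ decays exponentially in both directions, and polynomials are dense in $L^2(|\kappa|\,dy)$. By (3), $\int q^2\kappa\ge0$ for every real polynomial $q$. Letting $q$ approach the indicator of $\{\kappa<0\}$ shows that this open set is empty. ∎

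Let $w_1,\dots,w_k$ be distinct and put $\mathbf A=\operatorname{diag}(\mathbf w)$. For $\pi\in\mathcal Z_k$, let $\mathbf E_\pi(t)$ be the $n\times n$ matrix with entry $t_i$ in position $(i,\pi(i))$ for $i\le k$, and zeros elsewhere.

**Lemma 2.** *Let $\Phi$ be holomorphic near $\mathbf A$ in $\mathbb C^{n\times n}$ and invariant under conjugation by unitaries near $\mathbf I$. For every $\pi\in\mathcal Z_k$, the coefficient of $t_1\cdots t_k$ in $\Phi(\mathbf A+\mathbf E_\pi(t))$ equals $\frac{d}{d\tau}\Phi(\operatorname{diag}\mathbf w(\tau))|_{\tau=0}$.*

*Proof:* For $\mathbf A'$ near $\mathbf A$, the function $\mathbf Z\mapsto\Phi(e^{\mathbf Z}\mathbf A'e^{-\mathbf Z})$ is holomorphic near $\mathbf 0$ and constant on skew-Hermitian matrices. It is therefore constant, so $\Phi$ is invariant under all similarities near $\mathbf I$.

The leading $k\times k$ block of $\mathbf A+\mathbf E_\pi(t)$ has characteristic polynomial
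$$\prod_{i=1}^k(z-w_i)-t_1\cdots t_k,$$
because only the identity and $\pi$ contribute to the determinant. Since $w_1,\dots,w_k$ are distinct, for small $t$ a similarity near $\mathbf I$ diagonalizes this block. Hence
$$\Phi(\mathbf A+\mathbf E_\pi(t))=\Phi(\operatorname{diag}\mathbf w(t_1\cdots t_k)),$$
and the claim follows. ∎

**Proof of (7).** By isotropy, Lemma 2 applies to the polynomial $\Phi(\mathbf A')=\mathbb E\operatorname{tr}f(\mathbf B+\mathbf H^\dagger\mathbf A'\mathbf H)$. Write $\mathbf W=\mathbf W(\mathbf w)$, $\mathbf G=(z-\mathbf W)^{-1}$ and $\mathbf V=\mathbf H^\dagger\mathbf E_\pi(t)\mathbf H$.

The part of degree $k$ in $\mathbf V$ of $\operatorname{tr}(z-\mathbf W-\mathbf V)^{-1}$ is
$$\operatorname{tr}\mathbf G(\mathbf{VG})^k=-\frac1k\,\frac{d}{dz}\operatorname{tr}(\mathbf{GV})^k .$$
Cauchy's formula and an integration by parts show that the corresponding part of $\operatorname{tr}f(\mathbf W+\mathbf V)$ is
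$$\frac1{2\pi\mathrm i}\oint f'(z)\,\frac1k\operatorname{tr}\bigl(\mathbf E_\pi(t)\mathbf Q(z)\bigr)^k\,dz,\qquad \mathbf Q(z)=\mathbf{HGH}^\dagger=\sum_\alpha\frac{\mathbf g_\alpha\mathbf g_\alpha^\dagger}{z-\lambda_\alpha},$$
where the contour surrounds the spectrum.

The terms containing $t_1\cdots t_k$ correspond to orderings of $1,\dots,k$. The factor $1/k$ reduces these to cyclic orderings $\sigma\in\mathcal Z_k$. So the coefficient of $t_1\cdots t_k$ in $\frac1k\operatorname{tr}(\mathbf E_\pi\mathbf Q)^k$ is
$$\sum_{\sigma\in\mathcal Z_k}\prod_{i=1}^kQ_{\pi(i),\sigma(i)}.\tag{15}$$

By Lemma 2, the result after integration and expectation is the same for every $\pi$. We may therefore average over $\pi\in\mathcal Z_k$, which replaces (15) by
$$\Psi(\mathbf Q(z))=\frac1{(k-1)!}\sum_{\alpha_1,\dots,\alpha_k}\frac{\bigl|\sum_{\pi\in\mathcal Z_k}\prod_ig_{\alpha_i}(\pi(i))\bigr|^2}{\prod_i(z-\lambda_{\alpha_i})}.$$
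The contour integral of each term gives the divided difference in (7). ∎

**Proof of Proposition 1.** First let $\mathbf B$ and $\mathbf H$ be bounded. Isotropy allows us to permute the weights, so (7) applies at every interior point of a step. Its right side is nonnegative when $f^{(k)}\ge0$. Continuity at the ends of the steps and Lemma 1 give $\mathbf W(\mathbf w)\le_k\mathbf W(\mathbf w')$.

For $f=x^k$, every divided difference in (7) equals $k$, so the derivative is $kc_k$. Since $ds_k/d\tau=k$, formula (3) gives
$$\int\kappa=\frac{c_k}{k!}\bigl(s_k(\mathbf w')-s_k(\mathbf w)\bigr).$$

In general, replace $\mathbf H$ by $\mathbf{UH}$ with an independent Haar unitary $\mathbf U$; this does not change the law of the model. Conditionally on $(\mathbf B,\mathbf H)$, the model is bounded and isotropic. Averaging the conditional functions $\kappa$ proves both conclusions. Taking $\xi$ with density proportional to $\kappa$ gives (5). If $\kappa=0$, both sides of (5) vanish.

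In the Gaussian case, $\mathbb E\prod_i\mathbf h_{\pi(i)}^\dagger\mathbf h_{\sigma(i)}$ is the product of $\operatorname{tr}\mathbf R^\ell$ over the cycle lengths $\ell$ of $\sigma\pi^{-1}$. This gives the stated constants. The inequality in (6) follows from $\sum_{\sigma\in S_k}m^{\#\sigma}=m(m+1)\cdots(m+k-1)$. ∎

## Appendix B: Proof of Proposition 2

**Counting sign changes.** For $j\ge1$,
$$j\int y^{j-1}r(y)\,dy=s_j(\mathbf w')-s_j(\mathbf w).$$
If the first $k-1$ power sums agree, then $r$ is orthogonal to all polynomials of degree at most $k-2$. A nonzero $r$ therefore has at least $k-1$ sign changes, since otherwise one such polynomial would share its signs.

**Constructing a step.** Suppose that $y_1>\dots>y_k$ satisfy $(-1)^{l-1}r(y_l)>0$. Sort both vectors decreasingly. The two sets in (8) are then initial segments, so there is no cancellation in
$$r(y)=\sum_j\bigl(1_{\{w'_j>y\}}-1_{\{w_j>y\}}\bigr).\tag{16}$$
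Choose an index $j_l$ whose term is nonzero at $y_l$, and put $\alpha_l=w_{j_l}$ and $\beta_l=w'_{j_l}$.

For odd $l$ we have $\beta_l>y_l>y_{l+1}\ge\beta_{l+1}$. For even $l$ we have $\alpha_l>y_l>y_{l+1}\ge\alpha_{l+1}$. Thus $j_1<\dots<j_k$, and
$$\beta_1>\alpha_1\ge\alpha_2>\beta_2\ge\beta_3>\alpha_3\ge\alpha_4>\cdots.\tag{17}$$

Let $P(z)=\prod_l(z-\alpha_l)$. By (17), $\tau_0=\min_lP(\beta_l)$ is positive. For $0<\tau<\tau_0$, the polynomial $P-\tau$ has one root in each of the $k$ disjoint open intervals between $\alpha_l$ and $\beta_l$. This defines a step that moves each $\alpha_l$ toward $\beta_l$ without passing it.

Some $\beta_l$ is a root of $P-\tau_0$, and hence is the limit of one of the moving roots. By (17), it can belong to the closure of that root's interval only as its $\beta$-endpoint. So at least one entry reaches its target.

If instead $(-1)^lr(y_l)>0$, the letters $\alpha$ and $\beta$ exchange places in (17). Then every $P(\beta_l)$ is negative. For small $\tau>0$, the roots of $P+\tau$ lie in the corresponding intervals, preserve $s_1,\dots,s_{k-1}$, and decrease $s_k$.

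**Part (a).** Assume $r\ne0$, so that it has exactly $k-1$ sign changes. Integrate $r$ against the monic polynomial vanishing at those changes. The result is $(s_k(\mathbf w')-s_k(\mathbf w))/k$, and it is nonzero with the sign of the rightmost nonzero value of $r$. That sign is therefore positive, and the step above is available.

By (16), the new function $r$ has, at each point, either the old sign or the value zero. Hence it either vanishes identically or retains the full alternating pattern. Delete one entry common to the new vector and $\mathbf w'$, and apply induction on $n$. All entries stay within the convex hull of the original entries.

**Part (b).** Discard the entries above $v$, which remain fixed. The set $\mathcal V$ is compact, so $s_k$ has extremizers on it.

Let $\mathbf x\in\mathcal V$. If the function $r$ from an extremizer to $\mathbf x$ had at least $k$ sign changes, it would contain both alternating patterns of length $k$. The construction above would then move the extremizer within $\mathcal V$ so as to increase $s_k$, and also so as to decrease it. This is impossible. Part (a) therefore gives the required chains.

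Steps strictly increase $s_k$, so each extremizer is unique up to permutation. Finally, if an extremizer had $k$ distinct entries in $(0,v)$, a small change of either sign in the constant term of their polynomial would stay in $\mathcal V$. This again contradicts extremality. ∎

## Appendix C: Proof of Proposition 3

**Part (a).** Let $\mathbf w_*$ list the nonzero weights of $\mathbf S_*$, padded with zeros to length $n$. This is possible because $\nu\le n$. Let $\mathbf x$ be any nonnegative vector with the same $s_1$ and $s_2$, and let $r$ be the function (8) from $\mathbf w_*$ to $\mathbf x$.

We have $r=0$ for $y<0$ and $r\ge0$ for $y\ge u_1$. On $[0,u_1)$ the count for $\mathbf w_*$ is $N$ or $N+1$. If $r(y)>0$ at such a point, the count for $\mathbf x$ is at least $N+1$ throughout $[0,y]$, so $r\ge0$ there.

Read from the right, the signs of $r$ thus form a subsequence of $+,-,+$. By Appendix B, a nonzero $r$ has all three, with the first occurring at some $y\ge u_1$. Hence $u_1\le\max_jx_j$ and $\mathbf w_*\preceq_3\mathbf x$. So $\mathbf w_*=\mathbf w^-$, and Proposition 1 applies.

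For integer $\nu$, this also proves (b). For the other values we need sums whose degrees of freedom may be fractional or negative.

**Lemma 3.** *Let $x_1\ge x_2\ge x_3\ge0$, and let $q_1,q_2,q_3$ be real numbers whose partial sums $b_l=q_1+\dots+q_l$ are all at least $m-1$. Then $\prod_l\det(\mathbf I+x_l\mathbf T)^{-q_l}$ is the Laplace transform of a positive semidefinite random matrix with a finite exponential moment.*

*Proof:* We use the existence of the noncentral complex Wishart law with real degrees of freedom [20], [21]. For $b>m-1$, $\delta\ge0$ and $\mathbf M\succeq\mathbf 0$, there is a law on positive semidefinite matrices with Laplace transform
$$\det(\mathbf I+\delta\mathbf T)^{-b}\exp(-\operatorname{tr}\mathbf{MT}_\delta),\qquad \mathbf T_\delta=\mathbf T(\mathbf I+\delta\mathbf T)^{-1}.$$

Assume first that all $b_l>m-1$. Put $x_4=0$ and $\mathbf X_0=\mathbf 0$. Given $\mathbf X_{l-1}$, draw $\mathbf X_l$ from this law with $b=b_l$, $\delta=x_l-x_{l+1}$ and $\mathbf M=\mathbf X_{l-1}$. Since $(\mathbf T_x)_\delta=\mathbf T_{x+\delta}$,
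$$\mathbb E\,e^{-\operatorname{tr}\mathbf T_{x_{l+1}}\mathbf X_l}=\left(\frac{\det(\mathbf I+x_{l+1}\mathbf T)}{\det(\mathbf I+x_l\mathbf T)}\right)^{b_l}\mathbb E\,e^{-\operatorname{tr}\mathbf T_{x_l}\mathbf X_{l-1}}.$$
Combining these three identities shows that $\mathbf X_3$ has the required transform.

The boundary cases follow by replacing $q_1$ with $q_1+\epsilon$ and using the continuity theorem for Laplace transforms. The transform is analytic near $\mathbf T=\mathbf 0$, which gives the exponential moment. ∎

**Part (b).** Let $\nu>m+1$ be a noninteger. Then $N\ge m+1$ and $\theta=\nu-N\in(0,1)$. By conditioning, assume that $\mathbf B$ is deterministic. Take $(q_1,q_2,q_3)=(N,\theta,1-\theta)$, and let $\mathbf X_x$ be the matrix of Lemma 3.

The equations $\sum_lq_lx_l=s_1$ and $\sum_lq_lx_l^2=s_2$ define an ellipse centered on the line $x_1=x_2=x_3$. Its part in the wedge $x_1\ge x_2\ge x_3$ is an arc from $(s_1/\nu,s_1/\nu,0)$ to $(u_1,u_2,u_2)$. At these endpoints, $\mathbf R^{1/2}\mathbf X_x\mathbf R^{1/2}$ has the law of $\mathbf S$ and of $\mathbf S_*$, respectively.

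With $P(z)=\prod_l(z-x_l)$, parametrize the interior of the arc by
$$q_l\,\dot x_l=1/P'(x_l).$$
This direction is tangent because $\sum_l1/P'(x_l)=\sum_lx_l/P'(x_l)=0$. Along it, $x_1-x_2$ and $x_3$ increase. The arc is therefore traversed in the stated direction, and $x_3$ stays nonnegative. The logarithmic derivative of the Laplace transform of $\mathbf X_x$ is
$$-\sum_{l=1}^3\frac{\operatorname{tr}\mathbf T(\mathbf I+x_l\mathbf T)^{-1}}{P'(x_l)}.\tag{18}$$

Fix an interior point $x$. The exponents $q_l-1$ have partial sums $N-1$, $N+\theta-2$ and $N-2$, all at least $m-1$. Lemma 3 provides a matrix $\mathbf Y$ with these exponents and the same $x$. Keep $\mathbf Y$ fixed and form
$$\mathbf Y+\sum_{l=1}^3x_l(\tau)\,\mathbf z_l\mathbf z_l^\dagger,$$
where the $x_l(\tau)$ are the roots of $P-\tau$, and the $\mathbf z_l\sim\mathcal{CN}(\mathbf 0,\mathbf I)$ are independent of each other and of $\mathbf Y$.

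At $\tau=0$, this matrix has the same Laplace transform as $\mathbf X_x$ and the same logarithmic derivative (18). Comparing Taylor coefficients at $\mathbf T=\mathbf 0$, we see that every polynomial moment has the same derivative in the two families.

For a polynomial $f$, the derivative of $\mathbb E\operatorname{tr}f(\mathbf B+\mathbf R^{1/2}\mathbf X_x\mathbf R^{1/2})$ along the arc is therefore given by (7), with $n=k=3$ and with $\mathbf B+\mathbf R^{1/2}\mathbf Y\mathbf R^{1/2}$ in place of $\mathbf B$. It is nonnegative when $f'''\ge0$. Lemma 1 yields $\mathbf B+\mathbf S\le_3\mathbf B+\mathbf S_*$.

For $f=x^3$ this derivative is $3c_3$, while $\sum_lq_lx_l^3$ increases at rate $3$ from its initial value $s_2^2/s_1$. Adding the contribution of part (a) gives $\int\kappa=c_3\Delta/6$, which proves (9). ∎

## Appendix D: Proof of Proposition 4

As in Appendix A, we first average over the unitary orbit of a fixed $\mathbf H$. The determinantal functions below are then holomorphic near $\operatorname{diag}(\mathbf w)$, so Lemma 2 applies. Their derivatives will have constant sign, so we may afterwards integrate in $\tau$ and average over $\mathbf H$.

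At an interior point of a step, with moving indices $1,\dots,k$, put $\mathbf Q=\mathbf H(\gamma^{-1}\mathbf I+\mathbf W)^{-1}\mathbf H^\dagger\succeq\mathbf 0$. The perturbation $\mathbf E_\pi(t)$ multiplies $\det(\mathbf I+\gamma\mathbf W)$ by $\det(\mathbf I+\mathbf E_\pi(t)\mathbf Q)$.

**Part (a).** For $\mathcal C$, the claim follows from Propositions 1 and 2, because the $k$th derivative of $\ln(1+\gamma x)$ has sign $(-1)^{k-1}$.

For $E_0$, absorb the factor $1/(1+\rho)$ into $\gamma$. Expanding $\exp(-\rho\operatorname{tr}\ln(\mathbf I+\mathbf E_\pi\mathbf Q))$ shows that its coefficient of $t_1\cdots t_k$ is
$$(-1)^k\sum_{\sigma\in S_k}\rho^{\#\sigma}\,\Gamma_{\pi\sigma},\qquad \Gamma_{\pi\sigma}=\prod_iQ_{\pi(i),\sigma(i)}.$$
The matrix $\boldsymbol\Gamma$, indexed by $S_k$, is a principal submatrix of $\mathbf Q^{\otimes k}$ and is therefore positive semidefinite. As an operator on the group algebra, it commutes with right multiplications.

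Let $\mathbf J_i$ be right multiplication by the sum of transpositions $\sum_{j<i}(j\ i)$. These Jucys–Murphy operators commute, are self-adjoint, and have integer eigenvalues. They also satisfy
$$\sum_{\sigma\in S_k}\rho^{\#\sigma}\sigma=\rho\prod_{i=2}^k(\mathbf J_i+\rho)\,\mathrm{id};$$
see [22], [23]. The coefficient of $\rho$ gives $\sum_{\pi\in\mathcal Z_k}\pi=\mathbf J_2\cdots\mathbf J_k\,\mathrm{id}$. Hence
$$\sum_{\pi\in\mathcal Z_k}\sum_{\sigma\in S_k}\rho^{\#\sigma}\,\Gamma_{\pi\sigma}=\rho\,\Bigl\langle\mathrm{id},\ \boldsymbol\Gamma\prod_{i=2}^k\mathbf J_i(\mathbf J_i+\rho)\,\mathrm{id}\Bigr\rangle\ge0,$$
because $j(j+\rho)\ge0$ for every integer $j$ when $0\le\rho\le1$. Thus $(-1)^k\,\mathbb E\det(\mathbf I+\gamma\mathbf W)^{-\rho}$ is nondecreasing along steps, as required.

**Part (b).** Lemma 2, formula (15) and averaging over $\pi$ give
$$(-1)^{k-1}\frac{d\mathcal C}{d\tau}=\mathbb E\,\Psi(\mathbf Q).\tag{19}$$
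The number $L$ is constant along the steps of Proposition 2(b). At the current weights, put
$$\mathbf X=\sum_{j>k}\min(w_j,v)\,\mathbf h_j\mathbf h_j^\dagger.$$
Its weights lie in $[0,v]$ and sum to at least $(L-k)v>mv$, so $\mathbf X$ is almost surely invertible.

We have $\mathbf Q\preceq\mathbf{HX}^{-1}\mathbf H^\dagger$. The function $\Psi$ uses only the leading $k\times k$ block, and $\mathbf X$ is independent of $\mathbf h_1,\dots,\mathbf h_k$. The tensor form of (4) therefore gives
$$\mathbb E\,\Psi(\mathbf Q)\le c_k\,\bigl\|\mathbb E\,(\mathbf X^{-1})^{\otimes k}\bigr\|.\tag{20}$$

We first bound a diagonal entry. The weights of $\mathbf X$ are a convex combination of permutations of a vector $(v,\dots,v,v',0,\dots,0)$ with at least $N'=\lfloor L\rfloor-k$ entries equal to $v$. The function $\mathbf X\mapsto((\mathbf X^{-1})_{11})^k$ is convex and decreasing. Its expectation is thus at most its value under $v\,\mathcal{CW}_m(N',\mathbf I)$. For that law, $1/(\mathbf X^{-1})_{11}$ is $v$ times a gamma variable of shape $N'-m+1$. Consequently
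$$\mathbb E\,((\mathbf X^{-1})_{11})^k\le\frac{v^{-k}}{(N'-m)\cdots(N'-m-k+1)}\le[v(L-m-2k)]^{-k}.\tag{21}$$

The operator $\mathbb E(\mathbf X^{-1})^{\otimes k}$ commutes with every $\mathbf U^{\otimes k}$ and with permutations of the tensor factors. By Schur–Weyl duality, it is scalar on each irreducible component for $U(m)\times S_k$. Each component contains a highest-weight unit vector that is a tensor product of wedges of the first standard basis vectors.

At that vector, the quadratic form of $(\mathbf X^{-1})^{\otimes k}$ is a product of leading principal minors of $\mathbf X^{-1}$ whose orders sum to $k$. By the inequalities of Hadamard and Hölder, its expectation is at most the left side of (21). So (21) also bounds the norm in (20). Integrating (19), with $ds_k=k\,d\tau$, proves (13).

**Part (c).** If $n<2m+4k$, then $K<2+4k/m$, and we use $\overline{\mathbf W}$ itself for both sums.

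Otherwise, let $v$ be the $(2m+4k)$th largest entry of $\mathbf w$, so that $L\ge2m+4k$. Fewer than $2+4k/m$ users have weight above $v$. The remaining entries of $\mathbf w^\pm$ take at most $k$ distinct positive values. This gives the stated number of matrices.

Let $T$ be the monic Chebyshev polynomial of degree $k-1$ on $[0,v]$, which satisfies $|T|\le2(v/4)^{k-1}$ there. The entries of $\mathbf w^\pm$ in $[0,v]$ have equal lower power sums, and their sum is at most $Lv$. Summing over those entries,
$$s_k(\mathbf w^+)-s_k(\mathbf w^-)=\sum_jw_j^+T(w_j^+)-\sum_jw_j^-T(w_j^-)\le16L\,(v/4)^k.$$

Add the two bounds (13), and use $c_k\le(m+k)^k$ and $L-m-2k\ge L/2$. We obtain
$$|\mathcal C(\mathbf W^+)-\mathcal C(\mathbf W^-)|\le\frac{16L}{k}\left(\frac{m+k}{2L}\right)^k=\frac{8(m+k)}{k}\left(\frac{m+k}{2L}\right)^{k-1}.$$
Since $(m+k)/(2L)\le1/4$, this is at most (14). ∎

## References

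[1] E. Telatar, "Capacity of multi-antenna Gaussian channels," *Eur. Trans. Telecommun.*, vol. 10, pp. 585–595, 1999.

[2] B. Wang, J. Zhang, and A. Høst-Madsen, "On the capacity of MIMO relay channels," *IEEE Trans. Inf. Theory*, vol. 51, pp. 29–43, 2005.

[3] S. Kumar, G. F. Pivaro, G. Fraidenraich, and C. F. Dias, "On the exact and approximate eigenvalue distribution for sum of Wishart matrices," arXiv:1504.00222, 2015.

[4] M. Chiani, M. Z. Win, and H. Shin, "MIMO networks: The effects of interference," *IEEE Trans. Inf. Theory*, vol. 56, pp. 336–349, 2010.

[5] S. Kumar, "Eigenvalue statistics for the sum of two complex Wishart matrices," arXiv:1406.6638, 2014.

[6] G. Akemann, T. Checinski, and M. Kieburg, "Spectral correlation functions of the sum of two independent complex Wishart matrices with unequal covariances," arXiv:1509.03466, 2015.

[7] F. E. Satterthwaite, "An approximate distribution of estimates of variance components," *Biometrics Bull.*, vol. 2, pp. 110–114, 1946.

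[8] W. Y. Tan and R. P. Gupta, "On approximating a linear combination of central Wishart matrices with positive coefficients," *Commun. Statist. Theory Methods*, vol. 12, pp. 2589–2600, 1983.

[9] G. Bailly, F. Rapin, Y. Swan, and R. von Sachs, "Explicit Gamma-Stein bounds for Satterthwaite's approximation," arXiv:2609.17880, 2026.

[10] G. Bailly, R. E. Gaunt, F. Ouimet, D. Richards, and R. von Sachs, "Stein's method for the Wishart distribution," arXiv:2606.04859, 2026.

[11] S. Karlin and A. Novikoff, "Generalized convex inequalities," *Pacific J. Math.*, vol. 13, pp. 1251–1279, 1963.

[12] M. Denuit, C. Lefèvre, and M. Shaked, "The s-convex orders among real random variables, with applications," *Math. Inequal. Appl.*, vol. 1, pp. 585–613, 1998.

[13] Z. Brady, "Inequalities and higher order convexity," arXiv:1108.5249, 2011.

[14] O. Heinävaara, "Tracial joint spectral measures," *Invent. Math.*, vol. 239, 2025.

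[15] O. Heinävaara, "Convolution comparison measures," arXiv:2602.10373, 2026.

[16] C.-X. Soong, "Higher-order convex orders under free additive convolution," arXiv:2609.35901, 2026.

[17] C.-X. Soong, "Higher-order convex orders under free multiplicative convolution," arXiv:2610.29258, 2026.

[18] M. V. Boutsikas and E. Vaggelatou, "On the distance between convex-ordered random variables, with applications," *Adv. Appl. Probab.*, vol. 34, pp. 349–374, 2002.

[19] B. Collins, "Moments and cumulants of polynomial random variables on unitary groups, the Itzykson–Zuber integral, and free probability," *Int. Math. Res. Not.*, no. 17, pp. 953–982, 2003.

[20] A. T. James, "Distributions of matrix variates and latent roots derived from normal samples," *Ann. Math. Statist.*, vol. 35, pp. 475–501, 1964.

[21] N. Demni, "The Laguerre process and generalized Hartman–Watson law," *Bernoulli*, vol. 13, pp. 556–580, 2007.

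[22] A.-A. A. Jucys, "Symmetric polynomials and the center of the symmetric group ring," *Rep. Math. Phys.*, vol. 5, pp. 107–112, 1974.

[23] G. E. Murphy, "A new construction of Young's seminormal representation of the symmetric groups," *J. Algebra*, vol. 69, pp. 287–297, 1981.
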